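# Exact Ground States and Capacity of the Compositional Phase in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations by Tubiana and Monasson predict that a Restricted Boltzmann Machine with sparse random weights and rectified hidden units builds its low-energy configurations from many features at once. We prove this in the limit of high sparsity and large thresholds, with no assumption on replica symmetry or on the magnetizations. The ground-state energy is given by a variational problem over Lévy processes. It determines the range of visible fields in which ground states are compositional, and the critical number of hidden units including its prefactor. When the sparsities of the visible units follow an exponential law, or any mixture of such laws, we solve the variational problem for all negative fields and classify the ground states.

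---

A generative model can produce many configurations by recombining a limited stock of features. Tubiana and Monasson [1] proposed a random ensemble of Restricted Boltzmann Machines (RBM) in which this happens: if a fraction $p\ll1$ of the weights is nonzero, about $\ell^*/p$ hidden units should be strongly active together. Their calculation uses the replica method, assumes replica symmetry, and gives all strongly active units the same magnetization. It does not exclude that some other state has lower energy. Here we optimize over all configurations. Complete proofs are in the Supplemental Material.

The machine has visible units $v\in\{0,1\}^N$, hidden units $h\in[0,\infty)^M$, and energy
$$
E[v,h]=-\frac1{\sqrt N}\sum_{i,\mu}\xi_{i\mu}v_ih_\mu-g\sum_iv_i+\sum_\mu\Big(\frac{h_\mu^2}2+\theta h_\mu\Big).\tag{1}
$$
As in [1], the $\xi_{i\mu}$ are independent, equal to $\pm1$ with probability $p_i/2$ each, and zero otherwise. We write $p_i=pt_i$ with $\frac1N\sum_it_i=1$. The empirical law of the $t_i$ is assumed to converge to that of a variable $T>0$ with $\mathbb ET=1$. Homogeneous sparsity corresponds to $T=1$.

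Set $\alpha=M/N$, $g=-\gamma p$ and $\theta=\tau\sqrt p$, so that $\gamma$ and $\tau$ are the parameters $-\tilde g$ and $\tilde\theta$ of [1]. We fix $\gamma>0$ and let $N\to\infty$ with
$$
p\to0,\quad Mp\to\infty,\quad\tau\to\infty,\quad\tau^6+\log N=o(Np),\quad\frac{\alpha\,e^{-\tau^2/2}}{\sqrt{2\pi}\,\tau^3}\to\Lambda\in[0,\infty).\tag{2}
$$
A fixed $\alpha$ gives $\Lambda=0$, and $\tau$ may then diverge arbitrarily slowly. Condition (2) also allows $M$ to grow faster than any power of $N$. Limits of random quantities are in probability.

Given $v$, let $h(v)$ minimize (1), and put $x_\mu(v)=h_\mu(v)/(p\sqrt N)$. The normalized magnetization of [1] is $\tilde m_\mu=2x_\mu$. Our order parameter is the measure
$$
\rho_v=p\sum_\mu x_\mu(v)^2\,\delta_{x_\mu(v)},
$$
which lives on $[0,1]$ with probability tending to one. Write $|\rho|$ for the mass of a measure and $\bar v=\frac1N\sum_iv_i$. Then
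$$
G(v):=-\frac{E[v,h(v)]}{Np}=\frac12|\rho_v|-\gamma\bar v .
$$
A *near-ground state* is any sequence of configurations, allowed to depend on the weights, with $\max G-G(v)\to0$.

To a finite measure $\rho$ on $[0,1]$ we attach the symmetric Lévy process $X^\rho$, independent of $T$, defined by
$$
\mathbb E\,e^{iuX^\rho_t}=\exp\Big(-t\int\frac{1-\cos ua}{a^2}\,\rho(da)\Big).
$$
Here and below, integrands are extended to $a=0$ by continuity. The variable $X_T^\rho$ describes the input to a visible unit. Its jumps come from strongly active hidden units. An atom of $\rho$ at $0$ gives a Gaussian component, produced by $\gg1/p$ weakly active units. Define
$$
\mathcal F(\rho)=\mathbb E\,(X^\rho_T-\gamma)_+-\frac12|\rho|,\qquad\Phi=\max_\rho\mathcal F(\rho).\tag{3}
$$

**Theorem 1 (energy and capacity).** *Under (2),*
$$
\max_vG(v)\longrightarrow\max\{\Phi,\ \Lambda-\gamma\}.
$$
*If $\Lambda<\Phi+\gamma$, then for every near-ground state $\rho_v$ approaches the set of maximizers of $\mathcal F$ in the weak topology. If $\Lambda>\Phi+\gamma$, every near-ground state is saturated: $\bar v\to1$.*

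The energy therefore does not depend on the size of the hidden layer until a first-order transition at
$$
\alpha_c\sim\sqrt{2\pi}\,(\Phi+\gamma)\,\tau^3e^{\tau^2/2}.\tag{4}
$$

When crosstalk vanishes, the Ansatz of [1] amounts to restricting (3) to single atoms $\rho=\ell a^2\delta_a$. To describe the relevant atom, let $B(\lambda)=e^{-\lambda}[I_0(\lambda)+I_1(\lambda)]$, where $I_k$ are modified Bessel functions. For $\gamma<1/4$, define $\ell^*>0$ and $\rho^*$ by
$$
\mathbb E\,[T\,B(T\ell^*)]=4\gamma,\qquad\rho^*=4\gamma^2\ell^*\,\delta_{2\gamma}.\tag{5}
$$
As in [1], we count strongly active units through the participation ratio $\hat L=(\sum_\mu h_\mu^3)^2/\sum_\mu h_\mu^6$.

**Theorem 2 (phase diagram).** *Assume (2) and $\Lambda<\Phi+\gamma$.*

*(a) If $\gamma\ge1/4$, then $\Phi=0$. Every near-ground state has $\bar v\to0$ and $|\rho_v|\to0$.*

*(b) If $0<\gamma<1/4$, every near-ground state is compositional: $c\le p\hat L\le C$ with probability tending to one. The constants $c,C>0$ depend only on $\gamma$ and the law of $T$.*

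*(c) The measure $\rho^*$ is the unique maximizer of $\mathcal F$ in each of the following cases:*

- *the law of $T$ is a mixture of exponential laws, and $0<\gamma<1/4$;*
- *$T$ is bounded, and $\gamma_0<\gamma<1/4$, where $\gamma_0<1/4$ depends only on the bound.*

In case (c) the ground states can be listed. For a set $A$ of hidden units, let $v^A$ be the majority vote of their features: $v^A_i=1$ if and only if $\sum_{\mu\in A}\xi_{i\mu}\ge1$.

**Theorem 3 (classification).** *Assume (2), $\Lambda<\Phi+\gamma$, and that $\rho^*$ is the unique maximizer of $\mathcal F$. For any sets $A$ with $p|A|\to\ell^*$, even if chosen after seeing the weights, $v=v^A$ is a near-ground state and*
$$
p\sum_\mu\big(\tilde m_\mu(v)-4\gamma\,\mathbf 1_{\mu\in A}\big)^2\to0.\tag{6}
$$
*Conversely, for every near-ground state $v$ there are sets $A$ with $p|A|\to\ell^*$ such that (6) holds and $v$ differs from $v^A$ in $o(N)$ units. Moreover $p\hat L\to\ell^*$.*

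Thus every combination of $\ell^*/p$ features is optimal to leading order, and nothing else is. For exponentially distributed $T$ and any $0<\gamma<1/4$, all quantities are explicit:
$$
\tilde m=4\gamma,\qquad\ell^*=\frac1{32\gamma^2}-\frac12,\qquad\bar v\to\frac12-2\gamma,\qquad\Phi=\Big(\frac14-\gamma\Big)^2,\tag{7}
$$
and the prefactor in (4) is $\sqrt{2\pi}\,(\frac14+\gamma)^2$.

Two estimates drive the proofs. The first says that the advantage of choosing among $M$ random features is paid for by the threshold, simultaneously at all levels of activation. The second is a sharp inequality for a symmetric Lévy process observed at an independent exponential time:
$$
\mathbb E|X+\gamma|\le\sqrt{\gamma^2+\tfrac12\mathbb EX^2}.\tag{8}
$$
Equality holds only if the process is a pure-jump walk with steps $\pm2\gamma$. This is what forces the active units to share one magnetization.

The closest earlier work is [1], whose replica analysis is developed in [2] and reviewed in [3]. The ensemble, its scaling and the law $L\sim\ell^*/p$ all come from [1]. Parallel retrieval of diluted patterns with linear hidden units was studied by statistical-physics methods in [4,5], at low load or at extreme dilution. Shafiei Kafraj, Krotov and Latham [6] showed that a threshold nonlinearity yields exponentially many stable hidden patterns when the visible layer is much larger than the hidden one.

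On the rigorous side, limiting free energies were recently obtained for the Hopfield model with $\pm1$ patterns [7] and for the Ising perceptron with Gaussian patterns and bounded potentials [8]. These results hold at every positive temperature but do not cover (1). In [7] the optimum retains a single pattern, whereas here the number of retained patterns diverges. We know of no earlier proof of the compositional phase in this ensemble.

As for the methods, the function $B$ is the one in Kanter's concentration bound [9]. Without the factor $\frac12$, inequality (8) is the general mean–variance bound used by Scarf [10]. Union bounds over the level sets of a vector are familiar from the Kahn–Szemerédi argument [11]; here we need one with the exact constant.

Several questions remain open. We do not obtain exact values at a fixed finite $\tau$, and we treat neither metastable states nor positive temperature. For homogeneous sparsity, Theorem 1 and Theorem 2(a,b) hold at every $\gamma>0$, but our $\gamma_0$ is close to $1/4$ and does not reach the fields used for MNIST in [1]. We conjecture that $\rho^*$ is the unique maximizer for every law of $T$ and every $0<\gamma<1/4$.

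---

# Supplemental Material

Throughout, $n=Np$, $\xi_i$ is the $i$-th row of $\xi$, and $z_\mu(v)=n^{-1/2}\sum_i\xi_{i\mu}v_i$. Minimizing (1) over $h$ gives
$$
x_\mu(v)=\frac{(z_\mu(v)-\tau)_+}{\sqrt n},\qquad G(v)=\frac1{2N}\sum_\mu(z_\mu(v)-\tau)_+^2-\gamma\bar v .
$$
By (2), $\log\alpha\le\tau^2/2+3\log\tau+O(1)$, so $\log M=o(n)$. A given column has more than $n$ positive entries with probability at most $e^{-n/6}$. Hence, with probability tending to one, $x_\mu(v)\le1$ for all $\mu$ and $v$.

## I. Uniform estimates

With $u=\tau/\sqrt n$, condition (2) gives, for large $N$,
$$
n(e^u-1-u)\le\tau^2/2+1.\tag{S1}
$$

### A. Selecting hidden units

**Lemma 1.** *Let $F$ be 1-Lipschitz, possibly depending on $N$, and set $H(k)=\sum_iF(\xi_i\cdot k/\sqrt n)$. There is $\epsilon_N=O(\tau^{-1/2})$ such that, with probability tending to one, all $k\in\{0,1,2,\dots\}^M$ satisfy*
$$
H(k)-\mathbb EH(k)\le\tau|k|_1+\epsilon_N(N+|k|_2^2).
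$$

*Proof.* Fix $k\ne0$. Reveal the columns with $k_\mu>0$ in order of decreasing $k_\mu$, breaking ties by index. Let $d_\mu$ be the increments of the Doob martingale of $H(k)$.

Conditionally on the past, $d_\mu=\sum_i(\Delta_i-\mathbb E\Delta_i)$, where the $\Delta_i$ are independent and $|\Delta_i|\le k_\mu|\xi_{i\mu}|/\sqrt n$. Apply $\log\mathbb Ee^Z-\mathbb EZ\le\mathbb E(e^Z-1-Z)$ to each $Z=\tau\Delta_i/k_\mu$. With (S1), this gives
$$
\mathbb E[e^{\tau d_\mu/k_\mu}\mid\text{past}]\le e^{\tau^2/2+1}.\tag{S2}
$$
Put $D_l=\sum_{\mu:k_\mu\ge l}d_\mu/k_\mu$, so that $H(k)-\mathbb EH(k)=\sum_{l=1}^{\max k}D_l$.

Call the sequence $m_j=\#\{\mu:k_\mu=j\}$, $j\ge1$, the shape of $k$. The columns are identically distributed, so $D_l$ depends on $k$ only through its shape and the sets $\{\mu:k_\mu=j\}$ with $j\ge l$. Given the shape, the number of choices for these sets is at most
$$
\prod_{j\ge l}\frac{M^{m_j}}{m_j!}\le\prod_{j\ge l}(\alpha j^3)^{m_j}e^{N/j^3},
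$$
where we used $b^m/m!\le e^b$ with $b=N/j^3$. An integer $r$ has at most $e^{\pi\sqrt{2r/3}}$ partitions. So there are at most $e^{4\sqrt r}$ pairs (shape, $l$) with $|k|_1=r$ and $l\le\max k$.

Now use (S2), Markov's inequality and a union bound. Outside an event of probability at most $\sum_{r\ge1}e^{-\sqrt{\tau r}}\to0$, all $k$ and $l\le\max k$ satisfy
$$
\tau D_l\le\sum_{j\ge l}\Big[m_j\Big(\frac{\tau^2}2+1+\log\alpha+3\log j\Big)+\frac N{j^3}\Big]+(4+\sqrt\tau)\sqrt{|k|_1}.
$$
Sum over $l$. Since $|k|_1\le|k|_2^2$ and $(\max k)\sqrt{|k|_1}\le|k|_2^2$, we obtain
$$
\tau\,(H(k)-\mathbb EH(k))\le\tau^2|k|_1+2N+O(\sqrt\tau)\,|k|_2^2.\qquad\square
$$

### B. Crosstalk

Let $Y_\mu(v)=\frac12\min\{(z_\mu(v)-\tau)_+^2,1\}$ and $R(v)=\frac1N\sum_\mu Y_\mu(v)$. Write $\mathbf 1$ for the all-ones configuration.

**Lemma 2.** *Both $R(\mathbf 1)$ and $\max_vR(v)$ tend to $\Lambda$. For every $\epsilon>0$, $\max_{\bar v\le1-\epsilon}R(v)\to0$.*

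*Proof.* Let $q=\frac1N\sum_it_iv_i\le1$. By (S1), $\mathbb Ee^{\tau z_\mu(v)}\le e^{q\tau^2/2+1}$. Hence, uniformly in $v$ and $y\ge0$,
$$
\alpha\,\mathbb P(z_\mu(v)>\tau+y)=O\big(\tau^3e^{-(1-q)\tau^2/2-\tau y}\big).\tag{S3}
$$
Integrating gives $\alpha\,\mathbb EY_\mu(v)^2=O(1/\tau)$. If $\bar v\le1-\epsilon$, then $1-q$ is bounded away from zero because $T>0$. So (S3) also gives $\mathbb ER(v)\to0$ uniformly over such $v$.

For $v=\mathbf 1$ we use Feller's form of Cramér's theorem [12]. It states that if $z$ is a sum of independent centered variables bounded by $\eta$, with total variance one, then $\mathbb P(z>y)$ is asymptotic to the standard Gaussian tail, uniformly on $[0,y_0]$, as $\eta(1+y_0^3)\to0$. Take $\eta=n^{-1/2}$ and $y_0=\tau+1$, and use (S3) beyond $y_0$. The Gaussian tail asymptotics then give
$$
\frac\alpha2\,\mathbb E(z_\mu(\mathbf 1)-\tau)_+^2=\alpha\int_0^\infty y\,\mathbb P(z_\mu(\mathbf 1)>\tau+y)\,dy\to\Lambda,
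$$
and likewise $\mathbb ER(\mathbf 1)\to\Lambda$. As $\operatorname{Var}R(\mathbf 1)\le\alpha\,\mathbb EY_\mu^2/N\to0$, we get $R(\mathbf 1)\to\Lambda$. Each $z_\mu(v)$ is a conditional expectation of $z_\mu(\mathbf 1)$, so Jensen's inequality gives $\max_v\mathbb ER(v)\le\Lambda+o(1)$.

Finally, fix $b>0$. On $[0,1]$ we have $e^{by}\le1+by+e^by^2$. Therefore
$$
\mathbb Ee^{bNR(v)}\le\exp\big(N[b\,\mathbb ER(v)+o(1)]\big)
$$
uniformly in $v$. A union bound over the $2^N$ configurations shows that $R(v)\le\mathbb ER(v)+1/b$ for all $v$, with probability tending to one. Since $b$ is arbitrary, the lemma follows. $\square$

## II. Ground-state energy: proof of Theorem 1

### A. The limiting functional

For deterministic $x\in[0,1]^M$, put
$$
\mathcal F_N(x)=\frac1N\sum_i\mathbb E(\xi_i\cdot x-\gamma)_+-\frac p2|x|_2^2 .
$$
We claim that, for weak convergence of measures,
$$
p\sum_\mu x_\mu^2\delta_{x_\mu}\to\rho\quad\Longrightarrow\quad\mathcal F_N(x)\to\mathcal F(\rho).\tag{S4}
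$$
Indeed, uniformly for bounded $t_i$,
$$
\mathbb Ee^{iu\,\xi_i\cdot x}=\exp\Big(-t_i\,p\sum_\mu(1-\cos ux_\mu)(1+O(p))\Big).
$$
For a uniformly chosen $i$, the variable $\xi_i\cdot x$ therefore converges in law to $X_T^\rho$. Its second moment $p|x|_2^2$ is bounded, which gives (S4). The same argument shows that $\mathcal F$ is weakly continuous.

By symmetry and Cauchy–Schwarz, both functionals are at most $(\sqrt s-s)/2$, with $s=p|x|_2^2$ or $s=|\rho|$. Since $\mathcal F(0)=0$, the maximizers of $\mathcal F$ form a nonempty compact set, and they satisfy $|\rho|\le1$.

### B. Lower bound

For $y\ge0$ and real $w$, we have $\frac12w_+^2\ge yw-\frac12y^2+\frac12(w_+-y)^2$, with equality if $w\ge0$ or $y=0$. Take $w=z_\mu(v)-\tau$ and $y=\sqrt n\,x_\mu$. For any $v$ and any $x\ge0$ this gives
$$
G(v)\ge\frac1N\sum_iv_i(\xi_i\cdot x-\gamma)-\frac p2|x|_2^2-\frac\tau{\sqrt n}\,p|x|_1+\frac p2|x(v)-x|_2^2.\tag{S5}
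$$
Equality holds when the support of $x$ is contained in that of $x(v)$.

Let $\rho=\sum_jc_j\delta_{a_j}$ be a finite sum with all $a_j>0$. Give the value $a_j$ to $\lfloor c_j/(pa_j^2)\rfloor$ coordinates of $x$, and the value $0$ to the rest. This is possible because $Mp\to\infty$. Choose $v_i=\mathbf 1_{\xi_i\cdot x>\gamma}$.

The first term in (S5) then has variance $O(1/N)$, and the third tends to zero. By (S4), $\max G\ge\mathcal F(\rho)-o(1)$. Such measures are dense, so $\max G\ge\Phi-o(1)$. Also $G(\mathbf 1)\ge R(\mathbf 1)-\gamma\to\Lambda-\gamma$.

### C. Upper bound

Given $v$, let $k_\mu=\lfloor(z_\mu(v)-\tau)_+\rfloor$, $x'=k/\sqrt n$ and $s=p|x'|_2^2=|k|_2^2/N$. The support of $x'$ lies in that of $x(v)$, and
$$
\frac p2|x(v)-x'|_2^2\le R(v).\tag{S6}
$$
The equality case of (S5) therefore gives
$$
G(v)\le\frac1N\sum_iv_i(\xi_i\cdot x'-\gamma)-\frac s2-\frac{\tau|k|_1}N+R(v).
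$$
We apply Lemma 1 twice. With $F(u)=(u-\gamma)_+$, we obtain
$$
G(v)\le\mathcal F_N(x')+\epsilon_N(1+s)+R(v).\tag{S7}
$$
Next take $F(u)=\max(u,-1)$, for which $v_iu\le F(u)+1-v_i$. A centered variable $Z$ has $\mathbb EF(Z)=\mathbb E(-Z-1)_+\le\mathbb EZ^2/4$. Once $\epsilon_N\le1/4$, it follows that
$$
G(v)\le1-\bar v-\gamma\bar v+R(v)+\epsilon_N.\tag{S8}
$$
With probability tending to one, (S7) and (S8) hold for all $v$.

Let $v$ be a near-ground state. It suffices to argue along subsequences on which the preceding estimates hold almost surely. Fix such a realization, and pass to a further subsequence on which $\bar v$ converges.

- If $\bar v\to1$, then (S8) and Lemma 2 give $\limsup G(v)\le\Lambda-\gamma$.
- Otherwise $R(v)\to0$. Since $G(v)\ge-o(1)$, (S7) forces $s$ to stay bounded. Along a further subsequence, $p\sum_\mu x_\mu'^2\delta_{x'_\mu}$ converges to some $\rho$. Then $\rho_v\to\rho$ by (S6), and $\limsup G(v)\le\mathcal F(\rho)\le\Phi$ by (S4) and (S7).

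Together with Section II.B, this gives the limit of $\max G$. If $\Lambda<\Phi+\gamma$, only the second alternative can occur, and $\rho$ must be a maximizer. If $\Lambda>\Phi+\gamma$, only the first can occur. $\square$

## III. The variational problem: proof of Theorem 2

### A. Simple random walks and large fields

Let $S_\lambda$ be the rate-one simple random walk at time $\lambda$. Fourier inversion gives
$$
\mathbb P(S_\lambda\in\{0,1\})=B(\lambda)=\frac1\pi\int_0^\pi(1+\cos u)\,e^{-\lambda(1-\cos u)}\,du.\tag{S9}
$$
Thus $B$ decreases strictly from $1$ to $0$, and $|B'|\le1/2$.

Put $U(\lambda)=\mathbb E|S_\lambda+\frac12|$. The generator of the walk gives $U'=B/2$. For $\gamma<1/4$, it follows that
$$
\mathcal F(4\gamma^2\ell\,\delta_{2\gamma})=\gamma\Big(\mathbb E\,U(T\ell)-\frac12\Big)-2\gamma^2\ell=\frac\gamma2\int_0^\ell\big(\mathbb E[TB(T\ell')]-4\gamma\big)\,d\ell'.\tag{S10}
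$$
This is uniquely maximized at the solution $\ell^*$ of (5), and $\mathcal F(\rho^*)>0$.

Now let $\gamma\ge1/4$. We have $(|y|-\gamma)_+\le y^2$, strictly for $|y|>1/2$. If $\rho\ne0$, then $X_T^\rho$ is symmetric and unbounded, so $\mathcal F(\rho)<0$. Hence $\rho=0$ is the only maximizer. Theorem 1 and the identity $G=\frac12|\rho_v|-\gamma\bar v$ give part (a).

### B. A Gaussian input is never optimal

Let $V(\lambda)=\mathbb E|\sqrt\lambda\,Z+\frac12|$, where $Z$ is standard Gaussian with density $\varphi$.

**Lemma 3.** *$V(\lambda)<U(\lambda)$ for every $\lambda>0$.*

*Proof.* Set $\mathcal Df=\lambda f''+(2\lambda+1)f'-f$. By (S9),
$$
\lambda B''+(2\lambda+2)B'+B=\frac1\pi\int_0^\pi\frac d{du}\Big[\sin u\,(1+\cos u)\,e^{-\lambda(1-\cos u)}\Big]du=0 .
$$
So $(\mathcal DU)'=0$. Since $U(0)=U'(0)=\frac12$, we get $\mathcal DU=0$.

With $y=1/(2\sqrt\lambda)$, we have $V=2\sqrt\lambda\,\varphi(y)+\int_0^y\varphi$ and $V'=2y\varphi(y)$. Hence
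$$
\mathcal DV=y(1+y^2)\varphi(y)-\int_0^y\varphi=\int_0^yu^2(2-u^2)\varphi(u)\,du .
$$
As a function of $y$, this rises from $0$ and then decreases to $-\frac12$. So for some $\lambda_1>0$, the difference $D=V-U$ satisfies $\mathcal DD\le0$ on $(0,\lambda_1]$ and $\mathcal DD>0$ on $(\lambda_1,\infty)$.

We have $D(0)=0$ and $D'(0+)=-\frac12$. At a first zero of $D'$ in $(0,\lambda_1]$, we would have $D<0$ and $D''\ge0$, hence $\mathcal DD>0$. This is impossible, so $D<0$ on $(0,\lambda_1]$.

As $\lambda\to\infty$, both $V$ and $\mathbb E|S_\lambda|=\lambda B(\lambda)$ equal $\sqrt{2\lambda/\pi}+o(1)$. Since $U\ge\mathbb E|S_\lambda|$, we get $\limsup D\le0$. If $D\ge0$ somewhere, then $D$ has a nonnegative maximum in $(\lambda_1,\infty)$. There $\mathcal DD\le0$, a contradiction. $\square$

Let $\gamma<1/4$. After scaling and conditioning on $T$, Lemma 3 gives $\mathcal F(s\delta_0)<\mathcal F(s\delta_{2\gamma})$ for every $s>0$. Also $\mathcal F(0)<\mathcal F(\rho^*)$. Every maximizer therefore gives positive mass to $(0,1]$. Now
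$$
p\hat L=\Big(\int a\,\rho_v(da)\Big)^2\Big/\int a^4\rho_v(da).\tag{S11}
$$
The right side is a continuous positive function on a neighborhood of the compact set of maximizers. Theorem 1 then gives part (b).

### C. Exponential sparsities

**Lemma 4.** *Let $T$ be exponential with mean one, and let $\rho$ be a finite measure on $[0,1]$. Then $X=X_T^\rho$ satisfies (8). Equality holds if and only if $\rho=|\rho|\,\delta_{2\gamma}$.*

*Proof.* Let $Y=\gamma+X$, let $Y'$ be an independent copy, and put $W=\mathbb E|Y|$.

Suppose first that $\rho$ vanishes near $0$. The process is then compound Poisson, with generator
$$
\mathcal Lf(y)=\int\frac{f(y+a)+f(y-a)-2f(y)}{2a^2}\,\rho(da).
$$
For $f$ of polynomial growth, the resolvent identity reads
$$
\mathbb E\,\mathcal Lf(Y)=\mathbb Ef(Y)-f(\gamma).\tag{S12}
$$
Taking $f=|\cdot|$ gives
$$
\int a^{-2}\,\mathbb E(a-|Y|)_+\,\rho(da)=W-\gamma.\tag{S13}
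$$

Let $\kappa(u)=u|u|$ and $K(y,y')=\kappa(|y|-|y'|)$. This kernel is antisymmetric, so $\mathbb EK(Y,Y')=0$. Applying (S12) in each variable gives
$$
2\,\mathbb EK(Y,\gamma)=\mathbb E\,(\mathcal L_y-\mathcal L_{y'})K(Y,Y').\tag{S14}
$$
For $y,y'\ge0$ and $a>0$, we claim that
$$
\begin{aligned}
&K(y+a,y')+K(y-a,y')-K(y,y'+a)-K(y,y'-a)\\
&\qquad=4y'(a-y)_++4y(a-y')_++4(a-y-y')_+^2 .
\end{aligned}\tag{S15}
$$
To see this, note that $\kappa(u-w)+\kappa(u+w)=4uw+2(u-w)_+^2$ for $u,w\ge0$. The second and third terms on the left of (S15) cancel if $y\ge a$. Otherwise they sum to $\kappa(a-y-y')+\kappa(a-y+y')$. In both cases their sum is $4y'(a-y)_++2(a-y-y')_+^2$. The other two terms give the same expression with $y$ and $y'$ exchanged, which proves (S15).

Since $K$ is even in each variable, (S13)–(S15) give
$$
\mathbb EK(Y,\gamma)=2W(W-\gamma)+J,\qquad J=\int_{a>0}\mathbb E\Big(1-\frac{|Y|+|Y'|}a\Big)_+^2\rho(da).
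$$
On the other hand, $\kappa(u)=u^2-2(-u)_+^2$ and $\mathbb EY^2=\gamma^2+|\rho|$, so
$$
\mathbb EK(Y,\gamma)=|\rho|+2\gamma^2-2\gamma W-2\,\mathbb E(\gamma-|Y|)_+^2 .
$$
Comparing the two expressions yields
$$
W^2+\mathbb E(\gamma-|Y|)_+^2+\frac J2=\gamma^2+\frac{|\rho|}2.\tag{S16}
$$

For general $\rho$, move the mass of $[0,1/j]$ to the point $1/j$ and let $j\to\infty$. The variables $Y$ converge in law with constant variance. The first two terms of (S16) converge, and Fatou's lemma applies to $J$. Thus (S16) holds with "$\le$" in general. Since $\mathbb EX^2=|\rho|$, this proves (8).

If $\rho=|\rho|\,\delta_{2\gamma}$, then $Y$ is an odd multiple of $\gamma$. Both remainders in (S16) vanish, and (8) is an equality.

Conversely, suppose that (8) is an equality, so that both remainders vanish. Each $X^\rho_t$ is a difference of two independent identically distributed variables, so its support contains $0$. Its support also contains $-a$ for every $a>0$ in the support of $\rho$: split off the jumps of size near $a$, and require exactly one of them, with negative sign. If $\rho(\{0\})>0$, the support is all of $\mathbb R$. Hence $\mathbb P(|Y|<\gamma)=0$ forces $\rho([0,2\gamma))=0$. Since $\gamma$ lies in the support of $Y$, the condition $J=0$ forces $\rho((2\gamma,\infty))=0$. $\square$

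Now let $T=\Theta T_0$, with $T_0$ exponential of mean one and $\Theta>0$ independent of it. Apply Lemma 4 to $\Theta\rho$, conditionally on $\Theta$. Since $\mathbb E(X-\gamma)_+=(\mathbb E|X+\gamma|-\gamma)/2$, we obtain $\mathcal F(\rho)\le\mathcal F(|\rho|\,\delta_{2\gamma})$, with equality only if $\rho=|\rho|\,\delta_{2\gamma}$. With (S10), this proves the first case of part (c).

For $\Theta=1$ we have
$$
\mathcal F(s\delta_{2\gamma})=\frac12\Big(\sqrt{\gamma^2+s/2}-\gamma-s\Big).
$$
The maximum is at $s=\frac18-2\gamma^2$. Together with $G=\frac12|\rho_v|-\gamma\bar v$, this gives (7).

### D. Bounded sparsities

Define the convex function $r(y)=2\sum_{j\ge1}(|y|-j-\frac12)_+$, and put $f(y)=y^2-2(|y|-\frac12)_+$. Then
$$
f(y)=\operatorname{dist}(y,\mathbb Z)^2+r(y)\ \ge\ f_0(y):=\pi^{-2}\sin^2(\pi y)+r(y),
$$
with equality on $\mathbb Z$. Let $Q(\lambda)=\mathbb E\,r(S_\lambda)$. At an integer $k$, we have $r(k)=(|k|-1)_+^2$ and $r'(k)=2\operatorname{sgn}(k)(|k|-1)_+$. The generator of the walk and Poisson summation by parts give
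$$
Q'=1-B,\qquad\mathbb E[S_\lambda r'(S_\lambda)]=\frac\lambda2\,\mathbb E[r'(S_\lambda+1)-r'(S_\lambda-1)]=2\lambda Q'(\lambda).\tag{S17}
$$
In particular, $0\le Q''\le\frac12$ and $0\le Q'(\lambda)\le\lambda/2$.

**Lemma 5.** *Let $Z=X_1^\omega$, where $\omega$ is a measure on $[0,5/4]$ of mass $\lambda\le1/6$. Then $\mathbb Ef_0(Z)\ge Q(\lambda)$, with equality only if $\omega=\lambda\delta_1$.*

*Proof.* Let $\nu$ be the rate of jumps of absolute size greater than $3/4$, and let $\bar a$ be their mean absolute size (set $\bar a=1$ if $\nu=0$). The sum $S$ of their signs has the law of $S_\nu$, and $\mathbb E[Z\mid S]=\bar aS$. Convexity of $r$ and (S17) give
$$
\mathbb E\,r(Z)\ge\mathbb E[r(S)+r'(S)(Z-S)]=Q(\nu)+2\nu(\bar a-1)Q'(\nu).
$$
We also have $Q(\lambda)\le Q(\nu)+(\lambda-\nu)Q'(\nu)+(\lambda-\nu)^2/4$. Since $\lambda\ge\nu\bar a^2$, the quantity $\lambda+\nu-2\nu\bar a$ is nonnegative. Therefore
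$$
Q(\lambda)-\mathbb E\,r(Z)\le\frac\nu2(\lambda+\nu-2\nu\bar a)+\frac{(\lambda-\nu)^2}4=\frac{\lambda^2-\nu^2(4\bar a-3)}4 .
$$

Put $\chi(a)=a^2-\sqrt{(4a-3)_+}$ and $w=\int a^{-2}\chi(a)\,\omega(da)$. Since $a^4-4a+3=(a-1)^2(a^2+2a+3)$, the integrand is nonnegative and vanishes only at $a=1$. By Jensen's inequality, $\nu\sqrt{4\bar a-3}\ge\lambda-w\ge0$. Hence
$$
Q(\lambda)-\mathbb E\,r(Z)\le\frac{\lambda w}2-\frac{w^2}4\le\frac w{12}-\frac{w^2}4.\tag{S18}
$$

Next, $\sin^2(\pi a)\ge\frac89\chi(a)$ on $[0,5/4]$. On $[0,3/4]$ this holds because $\sin(\pi a)/a$ is decreasing. On $[3/4,5/4]$ it follows from $\sin^2(\pi a)\ge8(a-1)^2$ and $\chi(a)\le(a-1)^2(1+2/a+3/a^2)\le9(a-1)^2$. Thus $\mathbb E\cos(2\pi Z)\le e^{-16w/9}$, and
$$
\pi^{-2}\,\mathbb E\sin^2(\pi Z)\ge\frac{1-e^{-16w/9}}{2\pi^2}\ge\frac{8w}{9\pi^2}-\frac{64w^2}{81\pi^2}.
$$
This exceeds the right side of (S18) whenever $w>0$. $\square$

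Let $T\le t_{\max}$ and $1/5\le\gamma<1/4$, and let $\rho$ be a maximizer.

We first show that $\rho$ has no mass above $1/2$. Reduce every jump of size $a>1/2$ to size $1/2$, keeping its rate. The first term of (3) decreases by at most $\frac12\int(a-\frac12)_+\,a^{-2}\rho(da)$. The cost $\frac12|\rho|$ decreases by $\frac12\int(a^2-\frac14)_+\,a^{-2}\rho(da)$, which is strictly larger if such jumps exist.

The process $Z_t=X^\rho_t/(2\gamma)$ therefore has jumps of size at most $5/4$. Its variance is $t\ell$, where $\ell=|\rho|/(4\gamma^2)\le25/4$, and
$$
\mathcal F(\rho)=\frac\gamma2\big[(1-4\gamma)\ell-\mathbb Ef(Z_T)\big].\tag{S19}
$$
The function $t\mapsto\mathbb Ef_0(Z_t)$ is nondecreasing, because $r$ is convex and $\mathbb E\cos(2\pi Z_t)$ is nonincreasing.

Put $\ell_1=1/(6t_{\max})$. If $\ell>\ell_1$, then Lemma 5 and the convexity of $Q$ give
$$
\mathbb Ef(Z_T)\ge\mathbb Ef_0(Z_{T\ell_1/\ell})\ge\mathbb E\,Q(T\ell_1)\ge Q(\ell_1)>0 .
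$$
Choose $\gamma_0\in[\frac15,\frac14)$ with $1-4\gamma_0\le\frac4{25}Q(\ell_1)$. For $\gamma>\gamma_0$, (S19) would then be negative, which is impossible for a maximizer.

Hence $\ell\le\ell_1$, and Lemma 5 applies to $Z_t$ for every $t\le t_{\max}$. By (S19), $\mathcal F(\rho)\le\mathcal F(|\rho|\,\delta_{2\gamma})$, with equality only if $\rho=|\rho|\,\delta_{2\gamma}$. With (S10), this completes the proof of part (c). $\square$

## IV. Classification: proof of Theorem 3

Put $\sigma_i^A=\sum_{\mu\in A}\xi_{i\mu}$ and $\Sigma(A)=\frac1N\sum_i(\sigma^A_i-\frac12)_+$. Let $b=\lfloor\sqrt n\rfloor/\sqrt n$. Apply Lemma 1 with $k=\lfloor\sqrt n\rfloor\mathbf 1_A$ and with both functions $F(u)=\pm(u-b/2)_+$. This gives
$$
\max_{p|A|\le2\ell^*}|\Sigma(A)-\mathbb E\Sigma(A)|\le O(\tau/\sqrt n+\epsilon_N)\to0
$$
with probability tending to one. The expectation depends only on $|A|$. By (S4), any sets with $p|A|\to\ell^*$, random or not, therefore satisfy
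$$
2\gamma\,\Sigma(A)-2\gamma^2p|A|\to\mathcal F(\rho^*)=\Phi.\tag{S20}
$$

Take $v=v^A$ and $x=2\gamma\mathbf 1_A$ in (S5). Then
$$
G(v^A)\ge\Phi+\frac p2|x(v^A)-2\gamma\mathbf 1_A|_2^2-o(1).
$$
Since $\max G\to\Phi$, the configuration $v^A$ is a near-ground state, and (6) holds.

Conversely, let $v$ be a near-ground state, and put $A=\{\mu:x_\mu(v)>\gamma\}$. Theorem 1 gives $\rho_v\to\rho^*$. This implies $p|A|\to\ell^*$ and (6), and also $p\hat L\to\ell^*$ by (S11). For $x=2\gamma\mathbf 1_A$, (S5) is an equality, so
$$
G(v)=\frac{2\gamma}N\sum_iv_i\Big(\sigma_i^A-\frac12\Big)-2\gamma^2p|A|+o(1).
$$
Each $\sigma_i^A$ is an integer. Every site with $v_i\ne v_i^A$ therefore lowers the sum by at least $\frac12$ from its maximal value $N\Sigma(A)$. By (S20),
$$
G(v)\le\Phi-\frac\gamma N\,\#\{i:v_i\ne v_i^A\}+o(1).
$$
Since $G(v)\to\Phi$, the two configurations differ in $o(N)$ units. $\square$
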